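# CLASSIFICATION VIA LOCAL CODING LENGTH: OPTIMAL NEAREST-NEIGHBOR WEIGHTS AND BEYOND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minimum incremental coding length (MICL) classifier of Wright, Ma, Tao, Lin and Shum replaces the vote among $k$ nearest neighbors by a comparison of lossy coding lengths. We ask what this replacement gains, and answer with an exact asymptotic formula for the excess risk, for smooth densities on $\mathbb R^n$ or on a submanifold. At large distortion the classifier behaves like $k$-NN. At small distortion it reproduces Samworth's optimal nearest-neighbor weights and attains their constant, although its definition contains no weights. At intermediate distortion its "dimension reward" adds a term that is not a vote. For logistic models this term beats the optimal non-negative weights in every dimension. With distortion proportional to the neighborhood radius, the ratio of excess risks to $k$-NN then tends to $9/16$ as the dimension grows, while that of the optimal weights tends to $1$. Finally, we prove that local MICL with $m$ samples and distortion $\varepsilon_m$ is universally consistent if and only if $\liminf \varepsilon_m(m/k)^{1/n}>0$.

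**Key words.** Classification, Lossy Data Coding, Nearest Neighbors, Excess Risk, Universal Consistency.

## 1. Introduction.

Let $(x_i,y_i)$, $i=1,\dots,m$, be independent copies of a pair $(X,Y)\in\mathbb R^n\times\{1,\dots,K\}$. A classifier $\hat y$ trained on these data can be judged against the maximum a posteriori (MAP) rule $y^*$ through its *excess risk* on a region $\mathcal R$:

$$\mathcal E_m=P[\hat y(X)\ne Y,\ X\in\mathcal R]-P[y^*(X)\ne Y,\ X\in\mathcal R].\tag{1.1}$$

It is *universally consistent* if, with $\mathcal R=\mathbb R^n$, we have $\mathcal E_m\to0$ for every distribution.

### 1.1. Limits of Voting among Neighbors.

The $k$-nearest neighbor ($k$-NN) vote is universally consistent when $k\to\infty$ and $k/m\to0$ [11]. For twice differentiable densities in dimension $d$, its best excess risk typically has order $m^{-4/(d+4)}$ [4]. Samworth [10] found the non-negative weights on the neighbors that minimize the leading constant. They save at most about 8%, and the saving disappears as $d$ grows.

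### 1.2. Coding in Place of Voting.

Wright et al. [12, §4.2] proposed to group the $k$ neighbors by class and choose the group that codes the test sample most cheaply, up to a distortion $\varepsilon$. They observed lower error rates than $k$-NN on handwritten digits. Their asymptotic analysis [12, Proposition 4.1] holds $\varepsilon$ fixed, and then the coding terms vanish and only the vote survives. This leaves a question: *what do the coding terms compute when they do not vanish, and is it better than a vote?*

### 1.3. Contributions of this Paper.

We show that local MICL is asymptotically a vote with explicit weights, corrected by a penalty on each class centroid (Theorem 3.1), and we compute its excess risk (Theorem 3.2). With suitable parameters it matches the optimal weighted vote (Corollary 3.3). It does strictly better for logistic models (Corollary 3.4), and for some Gaussian classes it has a faster rate (Example 3.5). We also find exactly which distortions make it universally consistent (Theorem 4.1).

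### 1.4. Organization of this Paper.

Section 2 defines the classifier and then discusses related methods. Section 3 treats smooth densities and Section 4 arbitrary distributions. The main proofs are in the appendices.

## 2. Basic Ideas and Algorithm.

### 2.1. The Local Criterion.

We use natural logarithms and put $\lambda=\varepsilon^2/n$. For a multiset $\mathcal X$ of $N$ points, the coding length of [12] is

$$L_\varepsilon(\mathcal X)=\frac{N+n}{2}\ln\det\big(I+\hat\Sigma/\lambda\big)+\frac n2\ln\big(1+\|\hat\mu\|^2/\varepsilon^2\big).\tag{2.1}$$

Here $\hat\mu$ is the sample mean, and $\hat\Sigma$ is the sample covariance with divisor $N-1$, taken to be zero if $N=1$.

Given a test sample $x$, order the training samples by distance from $x$, breaking ties by independent uniform marks. Let $\mathcal N_j$ consist of those among the first $k$ that have label $j$, and let $N_j=|\mathcal N_j|$. Let $r$ be the distance to the $(k+1)$-st neighbor.

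**Criterion 1 (Local MICL [12]).** *Among the classes with $N_j\ge1$, choose one that minimizes*

$$\delta L(x,j)=L_\varepsilon(\mathcal N_j\cup\{x\})-L_\varepsilon(\mathcal N_j)-\ln(N_j/k).\tag{2.2}$$

We always assume $k\to\infty$ and $k/m\to0$. A distortion is *absolute* if it is a deterministic number $\varepsilon_m>0$, as in [12]. We also consider the *relative* distortion $\varepsilon=\kappa r$, with $\kappa>0$ fixed. If $r=0$, the decision does not depend on $\varepsilon$, and we set the relative distortion to $1$.

### 2.2. The Cost of One More Point.

The following is a non-asymptotic form of the calculation in [12, Appendix A].

**Lemma 2.1.** *Let $\mathcal X$ consist of $N\ge1$ points within distance $r$ of $x$, and let $\Gamma$ be their covariance with divisor $N$. Put $a=\hat\mu-x$ and*

$$Q=a^T(\Gamma+\lambda I)^{-1}a,\qquad T=\Gamma(\Gamma+\lambda I)^{-1},\qquad \Phi=\tfrac12\big[\ln\det(I+\Gamma/\lambda)+Q-\operatorname{tr}T\big].$$

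*Then $L_\varepsilon(\mathcal X\cup\{x\})-L_\varepsilon(\mathcal X)=\Phi+E_1+E_2$, where, with $C_n$ depending only on $n$,*

$$|E_1|\le \frac{C_n(1+Q^2)}N,\qquad |E_2|\le\frac{nr}{N\max(\varepsilon,\|x\|-r)},\qquad \Phi+E_1\ge\tfrac12\ln\det(I+\Gamma/\lambda)-C_n .$$

*Proof.* Adding $x$ changes $\hat\Sigma$ from $\Gamma+\Gamma/(N-1)$ to $\Gamma+aa^T/(N+1)$. The first term of (2.1) therefore changes by

$$\frac12\ln\det(I+\Gamma/\lambda)+\frac{N+n+1}2\ln\Big(1+\frac Q{N+1}\Big)-\frac{N+n}2\ln\det\Big(I+\frac T{N-1}\Big),$$

with the last term absent if $N=1$. Call this $\Phi+E_1$. Both claims about it follow from $0\preceq T\preceq I$ and $t-t^2/2\le\ln(1+t)\le t$ for $t\geq 0$.

The mean moves by at most $r/(N+1)$, and both means have norm at least $\|x\|-r$. The derivative of $\frac12\ln(\varepsilon^2+t^2)$ is at most $1/\max(\varepsilon,t)$. This bounds the change $E_2$ in the second term. □

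The term $\operatorname{tr}T$ is the effective dimension, or *dimension reward*, of [12].

### 2.3. Relationship to Existing Classifiers.

Excess risk expansions are known for $k$-NN [4], for weighted votes [10], and for votes whose $k$ depends on the test point [1]. We follow these works in reducing the risk to an integral over the decision boundary. Their discriminants are linear in the labels, whereas (2.2) is not, and its nonlinearity contributes at leading order. Under additional smoothness, negative weights give faster rates [9, 10]. Our comparisons concern non-negative weights.

Fitting Gaussians to neighborhoods is a familiar device in classification [3] and entropy estimation [7]. Local likelihood methods [5, 6] account for the window in the fit. Local MICL does not, and the optimal weights arise from this apparent defect.

The use of measure differentiation in the sufficiency part of Theorem 4.1 follows Devroye [2].

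## 3. Analysis of Local MICL for Smooth Densities.

In this section $K=2$, and we make three assumptions.

* **(A1)** $X$ lies on a $C^\infty$ embedded submanifold $M$ of dimension $d\geq1$, without boundary and closed in $\mathbb R^n$. The case $M=\mathbb R^n$ is allowed. The measures $P[X\in\cdot\,,Y=j]$ have densities $f_j$ on $M$. These are positive and $C^2$ near a compact set $\mathcal R\subset M\setminus\{0\}$.
* **(A2)** The log-odds $\ell=\ln(f_1/f_2)$ has nonzero gradient on $S=\{x\in\mathcal R:\ell(x)=0\}$. Moreover $\mathcal H^{d-1}(S\cap\partial\mathcal R)=0$, where $\mathcal H^{d-1}$ is Hausdorff measure and the boundary is taken in $M$.
* **(A3)** With $\rho=(k/m)^{1/d}$, if $d<n$ and the distortion is absolute, then $\varepsilon_m/\rho^2\to\infty$.

We exclude the origin because (2.1) is not translation invariant. This can always be arranged by shifting the data. Assumption (A3) says that the code does not resolve the curvature of $M$ within a neighborhood.

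Write $f=f_1+f_2$ and $\gamma=k^{-1/2}+\rho^2$. Gradients and Laplacians are taken on $M$.

### 3.1. Asymptotic Behavior and Relationship to Weighted Voting.

Let $u_i$ be the orthogonal projection of $(x_i-x)/r$ onto the tangent space at $x$, and let $\bar u_j$ be its average over $\mathcal N_j$. Define

$$\theta=\frac{r^2}{r^2+(d+2)\lambda},\qquad w_\theta(u)=1-\theta^2+\theta^2\,\frac{d+2}2\,(1-\|u\|^2).\tag{3.1}$$

The uniform distribution on a flat $d$-ball of radius $r$ has effective dimension $\theta d$. Thus $\theta$ is the fraction of the dimension visible to the code.

**Theorem 3.1 (Equivalent Vote).** *Assume (A1) and (A3). Uniformly in $x\in\mathcal R$, the discriminant $Z(x)=\delta L(x,2)-\delta L(x,1)$ satisfies*

$$Z(x)=\ln\frac{\sum_{\mathcal N_1}w_\theta(u_i)}{\sum_{\mathcal N_2}w_\theta(u_i)}-\frac{d+2}{2}\,\theta(1-\theta)\big(\|\bar u_1\|^2-\|\bar u_2\|^2\big)+o_P(\gamma).\tag{3.2}$$

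At $\theta=0$ this is the ordinary vote, and at $\theta=1$ it is a vote with the Epanechnikov kernel.

To state the risk, let $\omega_d$ be the volume of the unit $d$-ball, and let $r_0(x)=\rho\,(\omega_df(x))^{-1/d}$ be the typical value of $r$. Let $\theta_0(x)$ be the value of $\theta$ at $r=r_0(x)$. For a relative distortion it is the constant $(1+(d+2)\kappa^2/n)^{-1}$. Put

$$A=\frac{\Delta f_1}{f_1}-\frac{\Delta f_2}{f_2},\qquad G=\|\nabla\ln f_1\|^2-\|\nabla\ln f_2\|^2,\qquad d\nu=\frac{f}{\|\nabla\ell\|}\,d\mathcal H^{d-1},$$

$$V(\theta)=1+\frac{d\,\theta^4}{d+4},\qquad \beta_\theta=\frac1{2(d+2)}\Big[\Big(1-\frac{2\theta^2}{d+4}\Big)A-\theta(1-\theta)G\Big].$$

**Theorem 3.2 (Excess Risk of Local MICL).** *Under (A1)–(A3),*

$$\mathcal E_m=\int_S\Big[\frac{V(\theta_0)}k+\frac{r_0^4\,\beta_{\theta_0}^2}{4}\Big]\,d\nu+o\Big(\frac1k+\Big(\frac km\Big)^{4/d}\Big).\tag{3.3}$$

Both theorems are proved in Appendix A.

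### 3.2. Improvements over Voting.

Define

$$B_1=\nu(S),\qquad B_2=\frac1{16(d+2)^2}\int_S(\omega_df)^{-4/d}A^2\,d\nu,\qquad c_0=\min_{t>0}\big(B_1/t+B_2t^{4/d}\big),$$

$$b(\theta)=1-\theta+\frac{d+2}{d+4}\theta^2,\qquad \Lambda_d(\theta)=V(\theta)^{4/(d+4)}\,b(\theta)^{2d/(d+4)}.$$

As in [10], we assume $B_2>0$ in this subsection. We call $\lim m^{4/(d+4)}\mathcal E_m$ the *risk constant* of a classifier.

Our benchmark is [10, Theorems 1–2 and Corollary 3], whose constants $B_1,B_2$ agree with ours. In addition to (A1) and (A2), suppose that $M=\mathbb R^n$, that $\|X\|$ has a finite moment of some positive order, and that $\mathcal R$ is an $n$-manifold with boundary transverse to $\{\ell=0\}$. Then optimally tuned $k$-NN has risk constant $c_0$. The weights

$$w_i^*=\int_{(i-1)/k}^{i/k}\frac{d+2}2\,(1-t^{2/d})\,dt,\qquad i=1,\dots,k,\tag{3.4}$$

with optimal $k$, have risk constant $\Lambda_d(1)c_0$. Every sequence of admissible non-negative weights has $\liminf m^{4/(d+4)}\mathcal E_m\ge\Lambda_d(1)c_0$. Here "admissible" refers to the classes $W_{n,\beta}$ of [10, §2], which exclude weights concentrated on very few or very distant neighbors.

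#### 3.2.1. Small Distortion and Optimal Weights.

The $i$-th neighbor has $\|u\|^2\approx(i/k)^{2/d}$, so $w_1$ is the profile in (3.4). The risks agree as well.

**Corollary 3.3.** *Assume (A1)–(A3), use an absolute distortion, and take $k\sim tm^{4/(d+4)}$ with the best $t$. The risk constant of local MICL is $c_0$ if $\varepsilon_m/\rho\to\infty$, and $\Lambda_d(1)c_0$ if $\varepsilon_m/\rho\to0$.*

*Proof.* In these two cases $\theta_0$ tends uniformly to $\theta=0$ and $\theta=1$ respectively. At both values $\beta_\theta=b(\theta)A/(2d+4)$. By (3.3) the risk constant is

$$V(\theta)B_1/t+b(\theta)^2B_2t^{4/d},\tag{3.5}$$

whose minimum over $t$ is $\Lambda_d(\theta)c_0$. □

When $d<n$, the weights are those for the intrinsic dimension, although the rule is given neither $d$ nor the tangent spaces.

Informally, the coincidence comes from scale invariance. At zero distortion, $N_je^{-\Phi}$ is proportional to a density estimate that does not depend on the window radius when the density is flat. Mass added evenly at the edge of the window therefore has no influence. The influence of a point on a Gaussian fit is quadratic in its position, so it must be a multiple of $1-\|u\|^2$.

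#### 3.2.2. Dimension Reward.

The proof of Lemma A.2 shows that the centroid term in (3.2) would cancel if the dimension reward were removed. This term lets MICL pass the bound for votes.

**Corollary 3.4.** *Assume (A1) and (A2), and suppose $\Delta\ell=0$ on $S$.*

1. *Some $k\asymp m^{4/(d+4)}$ and some absolute distortion $\varepsilon_m\asymp\rho$ give a risk constant strictly below $\Lambda_d(1)c_0$.*
2. *The relative distortion $\kappa^2=n/(d+2)$, with optimal $k$, gives the risk constant $\Lambda_d(\frac12)c_0$, where*

$$\Lambda_d(\tfrac12)=\Big(1+\frac d{16(d+4)}\Big)^{4/(d+4)}\Big(\frac{3d+10}{4d+16}\Big)^{2d/(d+4)}<\Lambda_d(1).$$

*Proof.* Since $A-G=\Delta\ell$, we have $\beta_\theta=b(\theta)A/(2d+4)$ on $S$ for every $\theta$.

Both $V$ and $b$ are positive and strictly increasing on $[\frac{d+4}{2d+4},1]$. Keep the $k$ that is optimal for $\theta=1$, and take $\varepsilon_m=c\rho$ with $c$ small. Then $\theta_0$ is independent of $m$ and lies in the interior of that interval throughout $S$. Both terms of (3.3) decrease, which proves part 1.

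In part 2 we have $\theta_0=\frac12$, so (3.5) applies. For $d\ge2$, the inequality follows from $V(\frac12)<V(1)$ and $b(\frac12)\le b(1)$. For $d=1$ it reduces to $(81/80)^2(13/20)<(6/5)^2(3/5)$. □

The condition $\Delta\ell=0$ holds for every linear logistic model on $\mathbb R^n$, whatever the marginal density. In particular it holds for two Gaussians with a common covariance.

**Table 3.1.** *Risk constants relative to optimally tuned $k$-NN, when $\Delta\ell=0$ on $S$.*

| $d$ | 1 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Optimal weights, $\Lambda_d(1)$ | 0.943 | 0.924 | 0.919 | 0.936 | 1 |
| Local MICL, $\Lambda_d(\frac12)$ | 0.850 | 0.774 | 0.698 | 0.626 | 9/16 |

Outside this family, the centroid term can cancel the leading bias altogether.

**Example 3.5 (Concentric Gaussians).** *Let the classes be $\mathcal N(\mu,a_j^{-1}I)$ on $\mathbb R^n$, with $a_1>a_2$. Suppose the priors make the MAP boundary a sphere of radius $R$, where $n<(a_1+a_2)R^2<4n/3$. Let $\mathcal R\not\ni0$ be a larger concentric ball. Then some relative distortion, with $k\asymp m^{8/(n+8)}$, gives*

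$$\mathcal E_m=O(m^{-8/(n+8)}).$$

*Every admissible non-negatively weighted vote has excess risk of order at least $m^{-4/(n+4)}$.*

The proof is at the end of Appendix A.

## 4. Implementation Issues: How Small May the Distortion Be?

For smooth densities on $\mathbb R^n$, Corollary 3.3 allows $\varepsilon_m$ to decrease arbitrarily fast. For arbitrary distributions there is a sharp restriction.

**Theorem 4.1 (Universal Consistency).** *Let $n\ge1$ and $K\ge2$. Local MICL with absolute distortions $\varepsilon_m$ is universally consistent if and only if*

$$\liminf_{m\to\infty}\ \varepsilon_m\,(m/k)^{1/n}>0.\tag{4.1}$$

*If (4.1) fails, then for each $\alpha\in(0,\frac12)$ some distribution has MAP risk at most $\alpha$ and*

$$\limsup_{m\to\infty} P[\hat y(X)\ne Y]\ge(1-\alpha)^2.$$

*With any relative distortion, local MICL is universally consistent.*

The proof is in Appendix B. When $d=n$, the threshold (4.1) is exactly the scale at which the centroid term is active. Both classifiers of Corollary 3.4 are then universally consistent, while the small-distortion classifier of Corollary 3.3 is not.

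## 5. Discussion.

The behavior of local MICL is governed by the ratio of the distortion to the neighborhood radius. A large ratio gives the ordinary vote, and a small ratio gives the optimal weighted vote. A ratio of order one retains universal consistency and can improve on both.

The risk formulas are asymptotic and concern two classes on a compact region. The best parameters depend on the distribution, and we have neither analyzed cross-validation nor run experiments. Assumption (A3) also leaves out distortions fine enough to resolve curvature. In particular, the results do not directly explain the digit experiments of [12], where $k<n$ and $\varepsilon$ is very small.

## Appendix A. Proofs of Theorems 3.1 and 3.2.

All estimates are uniform in $x\in\mathcal R$ for large $m$. The positive constants $c,C$ may change from line to line. Put $s=1/(d+2)$.

*The radius.* As $t\to0$, we have $P[X\in B(x,t)]\sim\omega_df(x)t^d$. Chernoff's binomial bounds then show that $r/r_0\to1$ in probability, and that

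$$\mathcal G=\{r_0/2\le r\le2r_0\}$$

has probability at least $1-Ce^{-ck}$. Small spheres about $x$ carry no mass. Hence, given $r$ on $\mathcal G$, the $k$ neighbors in random order are independent draws from the law of $(X,Y)$ conditioned on $X\in B(x,r)$.

Put $\zeta=r^2/\sqrt\lambda$ if $d<n$, and $\zeta=0$ if $d=n$. For either type of distortion, $\zeta\to0$ uniformly on $\mathcal G$.

*Coordinates.* Write a point of $M\cap B(x,r)$ as $x+ru+r^2v$, with $u$ tangent and $v$ normal at $x$. Locally $M$ is a graph over its tangent space, so

$$v=q_2(u)+rq_3(u)+O(r^2),$$

where $q_2,q_3$ are homogeneous polynomials of degrees 2 and 3. If $d=n$, omit $v$ throughout.

Split the monomials of degrees one and two into $\phi=(uu^T,v,vv^T)$ and $\psi=(u,uv^T)$. As functions of $u$ in the unit ball,

$$\phi=\phi_0+r\phi_1+O(r^2),\qquad \psi=\psi_0+O(r),$$

where $\phi_0$ is even and $\phi_1,\psi_0$ are odd. Let $\langle\cdot\rangle$ denote the uniform average over the unit $d$-ball, and put $e_0=\langle\phi_0\rangle$. We will use

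$$\langle uu^T\rangle=sI,\qquad \langle\|u\|^4\rangle-\langle\|u\|^2\rangle^2=\frac{4ds^2}{d+4}.\tag{A.1}$$

These imply $\langle w_\theta\rangle=1$ and $\langle w_\theta^2\rangle=V(\theta)$.

Given $r$, let $p_j$ be the probability that a neighbor has label $j$, and let $\mathbb E_j$ denote expectation given that label.

**Lemma A.1.** *As $r\to0$, we have $p_j=f_j(x)/f(x)+O(r^2)$, $\mathbb E_j\phi=e_0+O(r^2)$ and $\mathbb E_j\psi=O(r)$. Moreover,*

$$\ln\frac{p_1}{p_2}=\ell+\frac{sr^2A}2+o(r^2),\qquad \mathbb E_1\|u\|^2-\mathbb E_2\|u\|^2=\frac{2s^2r^2A}{d+4}+o(r^2),$$

$$\|\mathbb E_1u\|^2-\|\mathbb E_2u\|^2=s^2r^2G+o(r^2).$$

*Proof.* Let $\langle\cdot\rangle_r$ be the volume average over $M\cap B(x,r)$. In the coordinate $u$, this set lies between the balls of radii $1-Cr^2$ and $1$. Its volume element is $r^d(1+O(r^2))\,du$. Therefore $|\langle g\rangle_r-\langle g\rangle|\le Cr^2\sup|g|$.

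Taylor expansion of $f_j$ gives, uniformly over $g$ with $|g|\le C$,

$$\frac{\langle gf_j\rangle_r}{f_j(x)}=\langle g\rangle_r+r\langle gu\rangle\cdot\nabla\ln f_j(x)+\frac{r^2}{2f_j(x)}\langle g\,u^T\nabla^2f_j(x)u\rangle+o(r^2).$$

The Hessian has trace $\Delta f_j(x)$, because the metric in graph coordinates is Euclidean up to second-order terms.

Taking $g=1$ proves the claims about $p_j$. Next use $\mathbb E_jg=\langle gf_j\rangle_r/\langle f_j\rangle_r$. Parity gives the claims about $\phi$ and $\psi$, and we also get

$$\mathbb E_ju=sr\nabla\ln f_j+O(r^2),\qquad \mathbb E_j\|u\|^2=\langle\|u\|^2\rangle_r+\frac{r^2\Delta f_j}{2d\,f_j}\cdot\frac{4ds^2}{d+4}+o(r^2).$$

The term $\langle\|u\|^2\rangle_r$ is common to both classes and cancels. □

**Lemma A.2.** *Consider finitely many points of $M\cap B(x,r)$, and denote averages over them by bars. Put $h=\|\bar\phi-e_0\|+\|\bar\psi\|^2$. If $h$ and $\zeta$ are below a fixed small constant, then $Q\le C$ and*

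$$\Phi=\Phi_0+1-\overline{w_\theta}+\frac{\theta(1-\theta)}{2s}\|\bar u\|^2+O(\zeta h+h^2).$$

*Here $\Phi_0$ depends only on $x,r,\lambda$, and the error is uniform in $\theta\in(0,1)$.*

*Proof.* Let $\bar z$ and $\Omega$ be the mean and covariance of $z=(u,v)$, with divisor the number of points. In tangent and normal blocks, set

$$W=\operatorname{diag}\big((sr^2+\lambda)^{-1/2}I,\ \lambda^{-1/2}I\big),\qquad D=\operatorname{diag}\big(\sqrt{\theta/s}\,I,\ \zeta I\big),\qquad J=\operatorname{diag}\big((1-\theta)I,\ I\big).$$

Then $H:=W(\Gamma+\lambda I)W=J+D\Omega D$. Also $2\Phi=F-\ln\det J-n$, where

$$F=\ln\det H+\bar z^TDH^{-1}D\bar z+\operatorname{tr}(JH^{-1}).$$

The middle term is $Q$.

Regard $F$ as a function of $(\sqrt\theta,\zeta,\bar\phi,\bar\psi)$. At $\zeta=0$, $\bar\phi=e_0$, $\bar\psi=0$, we have $H=I$ for every $\sqrt\theta\in[0,1]$. Thus $F$ and $Q$ are smooth, and bounded together with their derivatives, in a fixed neighborhood of these points. Replacing $\bar\psi$ by $-\bar\psi$ amounts to the reflection $u\mapsto-u$, which commutes with $D$ and $J$. So $F$ is even in $\bar\psi$.

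By Taylor's theorem, $F$ is therefore the sum of its value at $(e_0,0)$, a linear form in $\bar\phi-e_0$, a quadratic form in $\bar\psi$, and $O(h^2)$. Evaluating the two forms at $\zeta=0$ introduces an error $O(\zeta h)$.

At $\zeta=0$, the matrix $H$ is block diagonal with normal block $I$. Its tangent block is

$$I+\frac\theta s\big(\overline{uu^T}-sI-\bar u\bar u^T\big).$$

Put $\tau=\overline{\|u\|^2}-ds$. Up to constants and $O(h^2)$, the three terms of $F$ are

$$\frac\theta s(\tau-\|\bar u\|^2),\qquad \frac\theta s\|\bar u\|^2,\qquad -\frac{\theta(1-\theta)}s(\tau-\|\bar u\|^2).$$

Their sum is $[\theta^2\tau+\theta(1-\theta)\|\bar u\|^2]/s$. Finally, $1-\overline{w_\theta}=\theta^2\tau/(2s)$. □

*Proof of Theorem 3.1.* Let a bar with subscript $j$ denote an average over $\mathcal N_j$, and write $w=w_\theta$. Define

$$U=\max_j\big(|N_j/k-p_j|+\|\bar\phi_j-\mathbb E_j\phi\|+\|\bar\psi_j-\mathbb E_j\psi\|\big),$$

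with $U=\infty$ if a class is absent. The variables $1_{y_i=j}(1,\phi,\psi)$ are bounded, and $p_j\ge c$. For a small fixed $t_0$, Hoeffding's inequality gives, on $\mathcal G$,

$$P[U>t\mid r]\le Ce^{-ckt^2},\qquad 0<t\le t_0.\tag{A.2}$$

On $\mathcal G\cap\{U\le t_0\}$, Lemma A.1 shows that $h\le C(U+\rho^2)$ for both classes. The errors in Lemma 2.1 are $O(1/k)$, because $N_j\ge ck$, $Q\le C$ and $0\notin\mathcal R$. Hence

$$Z=\ln\frac{N_1}{N_2}+\bar w_1-\bar w_2-\frac{\theta(1-\theta)}{2s}\big(\|\bar u_1\|^2-\|\bar u_2\|^2\big)+O\big(k^{-1}+\zeta(U+\rho^2)+U^2+\rho^4\big).\tag{A.3}$$

Since $\bar w_j=1+O(U+\rho^2)$, we may replace $\bar w_j-1$ by $\ln\bar w_j$ within this error. As $U=O_P(k^{-1/2})$, this proves (3.2). □

*Proof of Theorem 3.2.* We linearize (A.3), bound its tails, and integrate across $S$.

*Linearization.* Expand (A.3) about the conditional population values and apply Lemma A.1. The fluctuation of the centroid term is $O(\rho U+U^2)$. On $\mathcal G\cap\{U\le t_0\}$ we obtain

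$$Z=\ell+r^2\beta_\theta+\frac1k\sum_{i=1}^k\xi_i+o(\rho^2)+O\big(k^{-1}+(\zeta+\rho+U)U\big),\tag{A.4}$$

where the sum runs over the neighbors and

$$\xi_i=\sum_{j=1}^2(-1)^{j+1}\frac{1_{y_i=j}}{p_j}\big(1+w(u_i)-\mathbb E_jw\big).$$

Given $r$, the $\xi_i$ are independent, identically distributed, bounded and centered. By (A.1), their variance is $V(\theta)(1/p_1+1/p_2)+o(1)$.

*Tails.* Let $P_m(x)$ be the probability that $\hat y(x)\ne y^*(x)$. On the event above, $|Z-\ell|\le C(U+\gamma)$, while disagreement requires $|Z-\ell|\ge|\ell|$. Combine (A.2) with the bound for $\mathcal G$. Since $k\ge\gamma^{-2}$ and $\ell$ is bounded on $\mathcal R$, this gives

$$P_m(x)\le C\exp\big(-c\,\ell(x)^2/\gamma^2\big).\tag{A.5}$$

*Local limit.* It suffices to prove (3.3) along subsequences on which $k^{-1/2}/\gamma\to\sigma\in[0,1]$ and, for absolute distortions, $\varepsilon_m/\rho$ converges in $[0,\infty]$. Along such a subsequence, $\theta_0$ converges uniformly to a continuous function $\theta_\infty$.

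Suppose that test points $x^{(m)}\in\mathcal R$ converge to $x\in S$, with $\ell(x^{(m)})=t\gamma$. Then $p_j\to\frac12$. Apply the Berry–Esseen theorem to (A.4) conditionally on $r$, and use $r/r_0\to1$. It follows that $Z(x^{(m)})/\gamma$ converges in law to $t+\chi_x$, where

$$\chi_x\sim\mathcal N\big((1-\sigma)(\omega_df)^{-2/d}\beta_{\theta_\infty},\ 4\sigma^2V(\theta_\infty)\big),$$

with all functions evaluated at $x$. Thus $P_m(x^{(m)})\to P[t(t+\chi_x)<0]$ for all but at most two values of $t$.

*Integration.* The excess risk is

$$\mathcal E_m=\int_{\mathcal R}|f_1-f_2|\,P_m=\int_{\mathcal R}f\,|\tanh(\ell/2)|\,P_m .$$

By (A.5), the complement of any fixed neighborhood of $S$ contributes $o(\gamma^2)$. Cover $S$ by finitely many charts with first coordinate $\ell$, take a partition of unity, and substitute $\ell=t\gamma$. At $\ell=0$ the volume element is $d\ell\,d\mathcal H^{d-1}/\|\nabla\ell\|$. By (A2), the indicator of $\mathcal R$ converges almost everywhere in the rescaled coordinates. By (A.5), the rescaled integrand is dominated by $C|t|e^{-ct^2}$. Therefore

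$$\gamma^{-2}\mathcal E_m\to\int_S\int_{\mathbb R}\frac{|t|}2P[t(t+\chi_x)<0]\,dt\,d\nu(x)=\frac14\int_S\mathbb E\chi_x^2\,d\nu(x).$$

The integral in (3.3), divided by $\gamma^2$, has the same limit. □

*Proof of Example 3.5.* Here

$$G=(a_1^2-a_2^2)\|x-\mu\|^2,\qquad A=G-n(a_1-a_2).$$

The hypothesis says that $0<A<G/4$ on $S$. In particular $B_2>0$, so the lower bound for votes follows from [10].

On $S$ we have $\beta_0>0>\beta_{1/2}$. Choose $\kappa$ so that $\beta_\theta=0$ on $S$. Both $\beta_\theta$ and $\ell$ are affine in $\|x-\mu\|^2$, so $\beta_\theta$ is then a constant multiple of $\ell$.

Since $M=\mathbb R^n$, we have $\zeta=0$ and $\langle\cdot\rangle_r=\langle\cdot\rangle$. Expanding the densities to fourth order and using parity improves all three $o(r^2)$ terms in Lemma A.1 to $O(r^4)$. Then (A.3) gives

$$|Z-\ell-r^2\beta_\theta|\le C(U+k^{-1}+\rho^4).$$

For large $m$ we have $|r^2\beta_\theta|\le|\ell|/2$ on $\mathcal G$. Hence (A.5) holds with $k^{-1/2}+\rho^4$ in place of $\gamma$. Integrating gives $\mathcal E_m=O(k^{-1}+\rho^8)$, and the stated choice of $k$ finishes the proof. □

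## Appendix B. Proof of Theorem 4.1.

*Sufficiency.* Let $P_X$ be the law of $X$, and let $\eta_j(x)=P[Y=j\mid X=x]$. By the differentiation theorems for Radon measures [8, Chapter 2], $P_X$-almost every $x$ has two properties as $t\to0$:

* (a) The $P_X$-average of $|\eta_j-\eta_j(x)|$ over $B(x,t)$ tends to zero, for every $j$.
* (b) $\liminf t^{-n}P_X(B(x,t))>0$.

Property (a) passes from closed balls to open balls by taking increasing unions.

Fix such an $x$. By (b) and Chernoff's bound, $r\le C_x(k/m)^{1/n}$ with probability tending to one. Under (4.1), after enlarging $C_x$, we may therefore also assume $r\le C_x\varepsilon$. For a relative distortion this last bound is automatic.

Condition on $r$ and on the tie-breaking mark of the $(k+1)$-st neighbor. The $k$ neighbors, in random order, are then independent. Their positions have a common law $P'$, which is a mixture of $P_X$ conditioned on the open ball and $P_X$ conditioned on the closed ball of radius $r$. Their labels have conditional probabilities $\eta_j$.

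Put $z=(X-x)/\varepsilon$ and $g=(z,zz^T)$. These variables are bounded under $P'$. Chebyshev's inequality and (a) give

$$\frac1k\sum_{\mathcal N_j}(1,g)=\eta_j(x)\Big(1,\int g\,dP'\Big)+o_P(1).\tag{B.1}$$

The quantities $\Phi$ and $Q$ are fixed continuous functions of the class average of $g$, which ranges over a compact set. By Lemma 2.1, the coding increments of all nonempty classes are bounded. By the same lemma and (B.1), the increments of the classes with $\eta_j(x)>0$ differ by $o_P(1)$.

The label cost $-\ln(N_j/k)$ converges in probability to $-\ln\eta_j(x)\in[0,\infty]$. Thus the chosen class maximizes $\eta_j(x)$ with probability tending to one. Dominated convergence in $x$ proves consistency.

*Necessity.* Suppose $\varepsilon_m(m/k)^{1/n}\to0$ along a subsequence. We construct a Cantor measure with a little extra mass from the majority class beside each cluster. This mass will inflate that class's covariance.

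Fix $\alpha$, and put $\alpha_l=\alpha2^{-l}$ and $c_l=1-\alpha+\alpha_l$. Level $0$ consists of the single cube $[1,2]^n$. Suppose level $l-1$ consists of $J_{l-1}$ disjoint congruent closed cubes. For a large $m=m_l$ in the subsequence, to be chosen below, cut each cube into $q^n$ equal cubical cells, where

$$q=\Big\lfloor\Big(\frac{(c_l+\alpha_l/2)\,m}{kJ_{l-1}}\Big)^{1/n}\Big\rfloor .$$

Let $h$ be the side of a cell, and put $J_l=J_{l-1}q^n$. In each cell place a concentric closed cube of diameter $\min(\varepsilon_m,h/100)$. These cubes form level $l$. Also place one point, the *satellite*, at distance $h/4$ from the center of each cell.

Let $\mu_0$ be the probability measure that gives mass $1/J_l$ to each level-$l$ cube, for every $l$. For $l\ge1$, let $\mu_l$ be uniform on the level-$l$ satellites. Define $(X,Y)$ as follows:

* With probability $1-\alpha$, draw $X$ from $\mu_0$. Independently, set $Y=2$ with probability $\alpha$ and $Y=1$ otherwise.
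* With probability $\alpha_l$, for each $l\geq1$, draw $X$ from $\mu_l$ and set $Y=1$.

The MAP risk is at most $\alpha$.

Whatever choices are made at later levels, a level-$l$ cube has mass $c_l/J_l$, of which $\alpha(1-\alpha)/J_l$ belongs to class 2. Its satellite has mass $\alpha_l/J_l$, and the rest of its cell has none. The estimates below use only these facts. They are therefore uniform over the later choices, over the level-$l$ cubes, and over $x$ in such a cube.

Keep the earlier levels fixed and let $m\to\infty$ along the subsequence. Then

$$\frac{m}{kJ_l}\to\frac1{c_l+\alpha_l/2},\qquad h\asymp(k/m)^{1/n},\qquad \frac h{\varepsilon_m}\to\infty .$$

By the law of large numbers, with probability tending to one the cube containing $x$ holds fewer than $k$ samples, while the cube and its satellite together hold more than $k+1$. The neighbors of $x$ are then all the samples in the cube, together with some copies of the satellite. Each of the following three groups makes up a fraction of the neighbors with a positive limit: class 2 in the cube, class 1 in the cube, and class 1 at the satellite.

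Both label costs are thus bounded. The terms $E_2$ in Lemma 2.1 tend to zero, since $r\le h$ and $\|x\|\ge1$. All class 2 neighbors lie within $\varepsilon_m$ of $x$, so $\delta L(x,2)$ is bounded.

The two class 1 groups are separated by at least $h/5$ in the direction of the satellite. Their joint covariance therefore has an eigenvalue of at least $c\,h^2$, with $c>0$ independent of $m$. The lower bound in Lemma 2.1 gives

$$\delta L(x,1)\ge\tfrac12\ln\big(1+c\,nh^2/\varepsilon_m^2\big)-C\longrightarrow\infty .$$

We can therefore choose $m_l>m_{l-1}$ so that $P[\hat y(x)=2]\ge1-1/l$ for every $x$ in every level-$l$ cube. A test sample comes from $\mu_0$ and has label 1 with probability $(1-\alpha)^2$. At sample size $m_l$, the risk is thus at least $(1-\alpha)^2(1-1/l)$. Taking $\alpha$ small shows that the classifier is not universally consistent. □
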